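\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\widehat{\mathrm{err}}}

\title{Robust Learning Without a Radius:\\ Optimal Sample Complexity for Every VC Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharjee and Chaudhuri proposed that a robust classifier should keep the Bayes accuracy and be as robust at each input as the data allow there, with no radius fixed in advance. They showed that non-parametric methods approach this goal asymptotically. We give a distribution-free, finite sample theory for it. For every class of VC dimension $d$ on every metric space, we learn a classifier whose margin at all but an $\eps$ fraction of test points is at least half the margin of the unknown target \emph{at the same point}. The learner sees only labeled examples. The factor $1/2$ cannot be improved, and for the partial regions $V_x^\kappa$ of Bhattacharjee and Chaudhuri the sharp threshold is $\kappa=1/3$. For noisy labels with $|2\eta-1|\ge\beta$, and test points weighted as in the excess risk, the optimal worst-case sample complexity is
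\[
\Theta\left(\frac{d\log(1/\eps)}{\eps^2\max(\beta,\eps)}\right)
\]
for all $d\ge2$ and $\beta\in[0,1]$. It does not depend on the metric, the ambient dimension or the range of the margins. Robustness to known perturbation sets was recently shown to be statistically free. Adapting to the target's own margin, in contrast, costs a factor of $1/\eps$, up to a logarithm.
\end{abstract}

\section{Introduction}

In the usual formulation of robust classification, the learner receives a sample, a metric and a radius $r$. It succeeds on a test example if it predicts the right label on the whole ball of radius $r$ around it. The distribution-free theory of this problem is now complete: a class of VC dimension $d$ can be learned robustly from as few examples as ordinary learning requires \cite{MHS19,Mon26,HS26}.

That theory takes the radius as given, and there may be no good choice. Suppose the two classes nearly touch in one part of the space and are far apart in another. A large radius then forces mistakes in the first part, and a small radius gives up robustness in the second. For this reason Bhattacharjee and Chaudhuri \cite{BC21}, and independently Chowdhury and Urner \cite{CU21}, proposed that the robustness demanded at a point should be determined by the underlying problem. In \cite{BC21} the region to be defended around $x$ reaches about halfway to the nearest point of the other class. Nearest neighbors and kernel classifiers on Euclidean space are shown to approach this goal as the sample size tends to infinity.

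This leaves the basic statistical question open. Can locally adaptive robustness be \emph{learned}, from a number of examples that is known in advance and is not exponential in the ambient dimension? The standard tools do not apply. The regions to be defended depend on the unknown target, so the loss cannot be evaluated even on the training set, as noted in \cite{CU21}. Hypotheses that fit the data equally well may have large margins in different places, at infinitely many different scales. Moreover, the margins of a VC class need not obey any uniform law of large numbers \cite{MHS19}.

In this work we show that the answer is yes for every VC class on every metric space. The output $f$ of our learner satisfies
\[
f(x)=h(x)\qquad\text{and}\qquad \mathrm{margin}_f(x)\ \ge\ \tfrac12\,\mathrm{margin}_h(x)
\]
at most test points $x$, where $h$ is any Bayes optimal, or nearly Bayes optimal, member of the class. One classifier thus keeps the accuracy of $h$ and competes with its robustness at all radii together. The factor $1/2$ is the same one that the infinite sample limit of \cite{BC21} guarantees.

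The learner treats the training points as voters. Each ranks the plausible hypotheses by the margin they give it. A minimax argument from committee selection yields a lottery over hypotheses that serves almost every voter, with small but definite probability, as well as the target does. This step uses only the order of the margins, so their scale plays no role. We average such lotteries over all subsamples, keep the two sets on which the resulting vote is almost unanimous, and label every other point by the nearer set.

Our contributions are as follows.
\begin{enumerate}
\item On any metric space, a class can be learned with half the target's margin if and only if it has finite VC dimension. We determine the worst-case sample complexity up to universal constants at every noise level (Theorem \ref{thm:main}). It is $\Theta(d\log(1/\eps)/\eps^2)$ without label noise and $\Theta(d\log(1/\eps)/\eps^3)$ with unrestricted noise. The lower bound holds on the real line, even if only an arbitrarily small fraction of the margin is demanded.
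\item We give a general procedure that uses unlabeled data to turn any small set of candidate hypotheses into one classifier competing pointwise with each of them (Theorem \ref{thm:agg}).
\item We find the exact limits of what can be defended: half of the margin (Theorem \ref{thm:half}), and $\kappa=1/3$ for the regions of \cite{BC21} (Corollary \ref{cor:kappa} and Theorem \ref{thm:third}).
\end{enumerate}

These results concern sample size, and our learner is not computationally efficient. Efficient learners for specific classes, and the right threshold for $\kappa$ in Euclidean space, remain open.

\section{Preliminaries}

Let $(\X,\rho)$ be a metric space. For $r\in[0,\infty]$ put $B(x,r)=\{x\}\cup\{z:\rho(x,z)<r\}$, and let $\rho(x,\emptyset)=\infty$. A data distribution $\D=(\mu,\eta)$ on $\X\times\{\pm1\}$ has marginal $\mu$ and regression function $\eta(x)=\Pr[y=+1\mid x]$. We write $A(f,\D)=\Pr[f(x)=y]$ for the \textbf{accuracy} of a classifier $f:\X\to\{\pm1\}$. A classifier of maximum accuracy is \textbf{Bayes optimal}, and $g$ denotes one such classifier. Given regions $\mathcal U=\{U_x\}$, the \textbf{astuteness} $A_{\mathcal U}(f,\D)$ is the probability that $f$ equals $y$ throughout $U_x$. We write $A_r$ when $U_x=B(x,r)$.

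Define the measure $\nu\le\mu$ by
\[
\nu(E)=\int_E|2\eta-1|\,d\mu .
\]
The excess risk of $f$ is $A(g,\D)-A(f,\D)=\nu\{f\ne g\}$. We say that $\D$ has \textbf{noise gap} $\beta$ if $|2\eta-1|\ge\beta$ almost surely. Gap $1$ means deterministic labels, and then $\nu=\mu$. Every distribution has gap $0$. We make no continuity assumption on $\eta$.

\begin{defn}
The \textbf{margin} of a classifier $h$ at $x$ is $m_h(x)=\rho\big(x,\{z:h(z)\ne h(x)\}\big)$. It is the largest $r\in[0,\infty]$ for which $h$ is constant on $B(x,r)$.
\end{defn}

\paragraph{Hypothesis classes.} Throughout, $\HH$ is a nonempty class of classifiers, and $d\ge1$ is an upper bound on its VC dimension. By Sauer's lemma, $\HH$ labels any $n\ge d$ points in at most $(en/d)^d$ ways. A class is \textbf{closed} if it is closed, hence compact, in the product topology of $\{\pm1\}^\X$. Taking the closure does not change the labelings of finite sets, so in upper bounds we may assume that $\HH$ is closed. As usual in VC theory, we assume that the classifiers, suprema and selections that occur are measurable. This is automatic for countable $\X$, and all of our lower bounds use countable spaces. Learners know $(\X,\rho)$ and $\HH$, may be randomized, and may output classifiers outside $\HH$.

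\section{The Pointwise Margin Benchmark}

We let a reference classifier $h$ determine how much robustness is required at each point.

\begin{defn}
For $c,\kappa\in(0,1]$, the \textbf{margin region} and the \textbf{neighborhood region} of $x$ are
\[
U_x^{h,c}=B\big(x,c\,m_h(x)\big),\qquad
V_x^{h,\kappa}=\{x\}\cup\big\{z:\rho(x,z)<\kappa\,\rho\big(z,\{h\ne h(x)\}\big)\big\}.
\]
\end{defn}

Since $\rho(z,\{h\ne h(x)\})$ differs from $m_h(x)$ by at most $\rho(x,z)$, we have
\begin{equation}\label{eq:sandwich}
B\Big(x,\frac{\kappa}{1+\kappa}m_h(x)\Big)\ \subseteq\ V_x^{h,\kappa}\ \subseteq\ B\Big(x,\frac{\kappa}{1-\kappa}m_h(x)\Big),
\end{equation}
where the second inclusion is for $\kappa<1$.

The regions of \cite{BC21} are a special case. Split the support of $\mu$ into $\mu^+,\mu^-,\mu^{1/2}$ according to whether $\eta$ is above, below or equal to $1/2$. Let $h^+$ equal $-1$ exactly on $\mu^-\cup\mu^{1/2}$, and let $h^-$ equal $+1$ exactly on $\mu^+\cup\mu^{1/2}$. When $\X$ is separable the support has full measure, so both are Bayes optimal. For $x\in\mu^\pm$, the partial region $V_x^\kappa$ of \cite{BC21}, with its center included, is $V_x^{h^\pm,\kappa}$. Their limit classifier defends these regions at $\kappa=1$, where the inner ball in \eqref{eq:sandwich} has radius $m_{h^\pm}(x)/2$.

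\begin{defn}
The \textbf{failure set} and the \textbf{margin regret} of $f$ relative to $h$ are
\[
F_c(f,h)=\{x: f(z)\ne h(x)\text{ for some }z\in U_x^{h,c}\},\qquad R_c(f,h)=\nu\big(F_c(f,h)\big).
\]
The \textbf{neighborhood regret} $R'_\kappa(f,h)$ is defined in the same way with $V_x^{h,\kappa}$ in place of $U_x^{h,c}$.
\end{defn}

Thus $x\notin F_c(f,h)$ means that $f(x)=h(x)$ and $m_f(x)\ge c\,m_h(x)$. With deterministic labels, the regret is the probability of failure. In general, points are weighted as in the excess risk. In particular nothing is required where $\eta=1/2$, as in \cite{BC21}. Small regret gives accuracy and robustness together.

\begin{prop}\label{prop:meaning}
For any classifiers $f,h$ we have $A(f,\D)\ge A(h,\D)-R_c(f,h)$. If $\D$ has noise gap $\beta>0$ and $\mathcal U=\{U_x^{h,c}\}$, then also
\[
A_{\mathcal U}(f,\D)\ge A(h,\D)-\frac{R_c(f,h)}\beta,\qquad
A_{cr}(f,\D)\ge A_r(h,\D)-\frac{R_c(f,h)}\beta\quad\text{for all }r\ge0 .
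\]
\end{prop}

One cannot ask for more than half the margin, even when the distribution is known.

\begin{thm}\label{thm:half}
There are a three point subset of $\mathbb R$, a distribution on it with deterministic labels, and Bayes optimal classifiers $h_1,h_2$ such that $R_c(f,h_1)+R_c(f,h_2)\ge1/2$ for every $f$ and every $c>1/2$.
\end{thm}

\subsection{Margin Learnability}

\begin{defn}
Let $n_c(\eps,\beta;\HH,\rho)$ be the least $n$ for which some learner $S\mapsto f_S$ satisfies
\[
\E_{S\sim\D^n}\,R_c(f_S,h)\le\eps
\]
for every $\D$ with noise gap $\beta$ and every $h\in\HH$ that is Bayes optimal for $\D$. We call $\HH$ \textbf{$c$-margin learnable} if this is finite for all $\eps>0$ and $\beta\in[0,1]$. Let $N_c(\eps,\beta,d)$ be its supremum over all metric spaces and all classes of VC dimension at most $d$.
\end{defn}

A class may have many Bayes optimal members that differ off the support, and no sample can tell them apart. The same learner must meet the bound for each of them. We can now state our main result.

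\begin{thm}\label{thm:main}
Let $0<c\le1/2$. On any metric space, a class is $c$-margin learnable if and only if it has finite VC dimension. Moreover, there are universal constants $C_1,C_2,\eps_0>0$ such that for all $d\ge2$, $\beta\in[0,1]$ and $0<\eps\le\eps_0$,
\[
C_1\,\frac{d\log(1/\eps)}{\eps^2\max(\beta,\eps)}\ \le\ N_c(\eps,\beta,d)\ \le\ C_2\,\frac{d\log(1/\eps)}{\eps^2\max(\beta,\eps)} .
\]
\end{thm}

For comparison, the worst-case sample size for reaching excess risk $\eps$ in the same model, with no robustness, is of order $d/(\eps\max(\beta,\eps))$ up to a logarithmic factor \cite{MN06}.

\section{Optimal Margin Learners}

We begin with the obstacle that any learner faces. A hypothesis can give a large margin to an $\eps$ fraction of the data by changing the labels of a nearby set of mass about $\eps^2$. There can be $1/\eps$ such hypotheses, and ignoring any of them costs $\eps$ if it is the target. Accommodating all of them also costs $\eps$. The learner must therefore detect errors of size $\eps^2$. Arranging the hypotheses like lines in a finite plane forces a further logarithm.

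\begin{thm}\label{thm:lower}
There are universal constants $C_1,\eps_0>0$ with the following property. For all $c\in(0,1]$, $d\ge2$, $\beta\in[0,1]$ and $0<\eps\le\eps_0$, there is a class $\HH$ of VC dimension at most $d$ on a finite subset of $\mathbb R$, with the Euclidean metric, such that
\[
n_c(\eps,\beta;\HH,\rho)\ge C_1\,\frac{d\log(1/\eps)}{\eps^2\max(\beta,\eps)} .
\]
\end{thm}

We now show that this is the only obstacle. Labels will be used to find a set $\G$ of candidates that contains the target. The main difficulty is to match the margin of an unknown member of $\G$, and we address it first.

\subsection{Stable Lotteries}

\begin{defn}
A classifier $h'$ \textbf{covers} $h$ at $x$ if $h'$ equals $h(x)$ throughout $B(x,m_h(x))$. Equivalently, $h'(x)=h(x)$ and $m_{h'}(x)\ge m_h(x)$.
\end{defn}

If two classifiers agree at $x$, then one of them covers the other at $x$. This is the only property of balls that the next lemma uses. We write $t_+=\max(t,0)$.

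\begin{defn}
A finitely supported distribution $\Pi$ on $\G$ is a \textbf{$\lambda$-stable lottery} for $(x_1,\dots,x_k)$ if for every $h\in\G$,
\[
\sum_{i=1}^k\Big(\lambda-\Pr_{h'\sim\Pi}[h'\text{ covers }h\text{ at }x_i]\Big)_+\ \le\ 2\lambda^2k .
\]
\end{defn}

In particular, every $h\in\G$ is covered with probability at least $\lambda/2$ at all but $4\lambda k$ of the points. The notion adapts the stable lotteries of committee selection \cite{CJMW20,CLRVW25}.

\begin{lem}\label{lem:lottery}
Every nonempty closed class $\G$ has a $\lambda$-stable lottery, for every $\lambda>0$ and every finite sequence of points.
\end{lem}

\subsection{A Sufficient Condition for Margin Learning}

\begin{defn}\label{def:alg}
Let $\G$ be a nonempty closed class, let $0<\theta\le1/6$, and let $S=(x_1,\dots,x_n)$ be unlabeled points. The \textbf{lottery classifier} $f_S$ is defined as follows.
\begin{enumerate}
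\item For each $T\subseteq[n]$, choose a $6\theta$-stable lottery $\Pi_T$ for $(x_i)_{i\in T}$, by a fixed rule that depends only on this subsequence.
\item Define the vote $p_S(y\mid z)=2^{-n}\sum_{T\subseteq[n]}\Pi_T\{h':h'(z)=y\}$.
\item Define the two disjoint \textbf{cores} $C_y=\{z:p_S(-y\mid z)<\theta\}$, for $y=\pm1$.
\item Set $f_S=y$ on $C_y$. Outside the cores, set $f_S(z)=+1$ if $\rho(z,C_{+1})\le\rho(z,C_{-1})$, and $f_S(z)=-1$ otherwise.
\end{enumerate}
\end{defn}

Step 2 is the binomial bagging of \cite{HS26}, applied to lotteries. Step 4 is the neighborhood preserving extension of \cite{BC21}, with the cores in place of the unknown class supports.

\begin{thm}\label{thm:agg}
Let $\G$ be a nonempty closed class of VC dimension at most $d$, let $0<\theta\le 1/6$, and let $n\ge d$. For every distribution $\mu$ on $\X$, every measure $\omega\le\mu$ and every $h\in\G$,
\[
\E_{S\sim\mu^n}\ \omega\big(F_{1/2}(f_S,h)\big)\ \le\ 24\,\theta+\frac1\theta\left(\sup_{h'\in\G}\omega\{h'\ne h\}+\frac{2d}{n}\ln\frac{en}d\right).
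\]
\end{thm}

\textbf{Remarks:} The theorem is a square root law. If any method locates the target among candidates that differ from it on mass at most $\tau$, then $O(d\log(1/\tau)/\tau)$ unlabeled points give failure probability $O(\sqrt\tau)$. The measure $\omega$ appears only in the analysis.

The proof shows that, outside a set obeying the same bound, $x$ lies in the core of $h(x)$ and the opposite core misses the whole ball $B(x,m_h(x))$. A classifier that abstains outside the cores is therefore correct on most test points, and cannot be made to output the wrong label within the \emph{full} margin of the target. The factor $1/2$ is lost only in step 4.

\subsection{Finding the Candidates}

To reach regret $O(\eps)$, Theorem \ref{thm:agg} needs candidates within distance $O(\eps^2)$ of the target. When $\beta\ge\eps$, the near minimizers of the empirical error suffice. With unrestricted noise, the same approach would need about $d/\eps^4$ examples.

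We save a factor of $\eps$ by giving up on part of the space. If two nearly optimal hypotheses disagree on a large set, then the labels there are mostly noise and the set has small $\nu$-measure. Discarding it costs little and lowers the variance of later comparisons. We alternate between discarding such sets and shrinking the set of candidates.

\begin{lem}\label{lem:candidates}
Let $0<\eps\le1/6$ and $\beta\in[0,1]$. There is a procedure that uses
$O\big(d\log(1/\eps)/(\eps^2\max(\beta,\eps))\big)$ examples and outputs a nonempty closed $\G\subseteq\HH$ and a set $W\subseteq\X$ with the following property. For every $\D$ with noise gap $\beta$ and every $h\in\HH$ with excess risk at most $\eps^2$, with probability at least $1-2\eps$,
\[
h\in\G,\qquad \nu(\X\setminus W)\le604\,\eps,\qquad \sup_{h'\in\G}\nu\big(W\cap\{h'\ne h\}\big)\le12\,\eps^2 .
\]
\end{lem}

Combining this with Theorem \ref{thm:agg} gives the upper bound, in a form that does not require $\HH$ to contain a Bayes optimal classifier.

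\begin{thm}\label{thm:upper}
There is a universal constant $C$ such that the following holds for every metric space, every $\HH$ of VC dimension at most $d$, every $\beta\in[0,1]$ and every $0<\eps\le1/6$. Some learner uses at most $Cd\log(1/\eps)/(\eps^2\max(\beta,\eps))$ examples and satisfies
\[
\E\,R_{1/2}(f_S,h)\le C\eps
\]
for every $\D$ with noise gap $\beta$ and every $h\in\HH$ with excess risk at most $\eps^2$.
\end{thm}

The tolerance $\eps^2$ is of the best possible order. A majority vote of $O(\log(1/\delta))$ independent runs has regret $O(\eps)$ with probability $1-\delta$. We verify both statements in Appendix \ref{app:upper}.

\subsection{Neighborhood Regions}

We return to the regions of \cite{BC21}. By \eqref{eq:sandwich}, $V_x^{h,1/3}\subseteq U_x^{h,1/2}$, so our bounds transfer to them.

\begin{cor}\label{cor:kappa}
For every $0<\kappa\le1/3$, Theorem \ref{thm:main} holds with the neighborhood regret $R'_\kappa$ in place of $R_c$. In particular, let $\X$ be separable, and let $\mathcal C$ be a family of subsets of VC dimension at most $d$. With $O\big(d\log(1/\eps)/(\eps^2\max(\beta,\eps))\big)$ examples, some learner achieves
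\[
\E\ \nu\{x:f_S(z)\ne g(x)\text{ for some }z\in V_x^\kappa\}\le\eps
\]
for every $\D$ with noise gap $\beta$ whose sets $\mu^+\cup\mu^{1/2}$ and $\mu^-\cup\mu^{1/2}$ belong to $\mathcal C$.
\end{cor}

The asymptotic results of \cite{BC21} allow every $\kappa<1$. Distribution-free guarantees in general metric spaces stop at $1/3$.

\begin{thm}\label{thm:third}
There are a countable metric space and a class $\HH$ of VC dimension at most $5$ with the following property. For every $\kappa>1/3$, every $n$ and every learner, there are a distribution with deterministic labels and a Bayes optimal $h\in\HH$ such that $\E_{S\sim\D^n}R'_\kappa(f_S,h)\ge1/5$. The failures occur on the regions $V_x^\kappa$ of \cite{BC21}, and the class supports lie in a fixed family of VC dimension $2$.
\end{thm}

\section{Related Work}

The question studied here comes from Bhattacharjee and Chaudhuri \cite{BC21}, who build on earlier analyses of non-parametric methods at a fixed radius \cite{WJC18,BC20}. They prove consistency without a hypothesis class and give no sample bounds. Chowdhury and Urner \cite{CU21} define an adaptive robust loss from the margins of a canonical Bayes classifier; our failure set with $c=1$ is essentially theirs. Their sample bound concerns the ordinary error of an augmented nearest neighbor rule and is exponential in the dimension. Input dependent radii have also been used in training neural networks \cite{DSLH20}.

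For known perturbation sets, Montasser, Hanneke and Srebro \cite{MHS19} showed that VC classes are robustly learnable. Montasser \cite{Mon26} obtained the optimal realizable rate by bagging, and Hanneke and Shaeiri \cite{HS26} obtained the optimal realizable and agnostic rates. We use their idea of fixing one adversarial witness per point and applying VC theory to the witnesses, in the leave-one-out form of \cite{HS26}. Their base learner is robust empirical risk minimization, which needs the perturbation sets of the training points. Here those sets are unknown, and stable lotteries take its place. Other work on unknown perturbation sets assumes an attack oracle \cite{MHS21} or a known family of perturbation types \cite{LPU23}.

Stable lotteries are due to Cheng, Jiang, Munagala and Wang \cite{CJMW20}. Our proof of Lemma \ref{lem:lottery} follows their use of the minimax theorem, with an opponent who picks a candidate and a set of voters as in Charikar et al.\ \cite{CLRVW25}. The passage from abstention at radius $r$ to classification at radius $r/2$ is Tram\`er's \cite{Tra22}, applied at each point separately.

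Goldwasser, Kalai, Kalai and Montasser \cite{GKKM20} found a rate of $\sqrt{d/n}$, up to logarithms, for selective classification under arbitrary covariate shift. They also found a square root dependence on the approximation error. The trade-off behind Theorem \ref{thm:lower} is of the same kind. Their learner is given unlabeled test inputs, whereas ours never sees a perturbed point. The logarithm in our lower bound is analogous to the one for $\eps$-nets \cite{KPW92}. Setting aside the regions where good hypotheses disagree, as in Lemma \ref{lem:candidates}, is an idea used in \cite{GKKM20,BZ21,HLZ24}.

\begin{thebibliography}{99}
\bibitem{BC20} R. Bhattacharjee and K. Chaudhuri. When are non-parametric methods robust? \emph{ICML}, 2020.
\bibitem{BC21} R. Bhattacharjee and K. Chaudhuri. Consistent non-parametric methods for maximizing robustness. \emph{NeurIPS}, 2021. arXiv:2102.09086.
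\bibitem{BBL05} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.
\bibitem{BZ21} O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. arXiv:1910.12756.
\bibitem{CLRVW25} M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta and K. Wang. Six candidates suffice to win a voter majority. \emph{STOC}, 2025.
\bibitem{CJMW20} Y. Cheng, Z. Jiang, K. Munagala and K. Wang. Group fairness in committee selection. \emph{ACM Transactions on Economics and Computation}, 8(4), 2020.
\bibitem{CU21} S. Chowdhury and R. Urner. On the (un-)avoidability of adversarial examples. arXiv:2106.13326, 2021.
\bibitem{DSLH20} G. W. Ding, Y. Sharma, K. Y. C. Lui and R. Huang. MMA training: direct input space margin maximization through adversarial training. \emph{ICLR}, 2020.
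\bibitem{GKKM20} S. Goldwasser, A. T. Kalai, Y. T. Kalai and O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. \emph{NeurIPS}, 2020.
\bibitem{HLZ24} S. Hanneke, K. G. Larsen and N. Zhivotovskiy. Revisiting agnostic PAC learning. \emph{FOCS}, 2024.
\bibitem{HS26} S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
\bibitem{KPW92} J. Koml\'os, J. Pach and G. Woeginger. Almost tight bounds for $\epsilon$-nets. \emph{Discrete \& Computational Geometry}, 7:163--173, 1992.
\bibitem{LPU23} T. Lechner, V. Pathak and R. Urner. Adversarially robust learning with uncertain perturbation sets. \emph{NeurIPS}, 2023.
\bibitem{MN06} P. Massart and \'E. N\'ed\'elec. Risk bounds for statistical learning. \emph{Annals of Statistics}, 34(5):2326--2366, 2006.
\bibitem{Mon26} O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
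\bibitem{MHS19} O. Montasser, S. Hanneke and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. \emph{COLT}, 2019.
\bibitem{MHS21} O. Montasser, S. Hanneke and N. Srebro. Adversarially robust learning with unknown perturbation sets. \emph{COLT}, 2021.
\bibitem{Tra22} F. Tram\`er. Detecting adversarial examples is (nearly) as hard as classifying them. \emph{ICML}, 2022.
\bibitem{WJC18} Y. Wang, S. Jha and K. Chaudhuri. Analyzing the robustness of nearest neighbors to adversarial examples. \emph{ICML}, 2018.
\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proofs of Proposition \ref{prop:meaning} and Theorem \ref{thm:half}}

\begin{proof}[Proof of Proposition \ref{prop:meaning}]
Write $F=F_c(f,h)$. Since $\{f\ne h\}\subseteq F$,
\[
A(h,\D)-A(f,\D)=\int_{\{f\ne h\}}h\,(2\eta-1)\,d\mu\le\nu(F).
\]
If $x\notin F$ and $h(x)=y$, then $f$ equals $y$ on $U_x^{h,c}$. If in addition $h$ is constant on $B(x,r)$, then $B(x,cr)\subseteq U_x^{h,c}$. The other two claims now follow from $\mu(F)\le\nu(F)/\beta$.
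\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
Let $\X=\{-1,0,1\}$, and let $\D$ be uniform on $(-1,-1)$ and $(1,+1)$. Let $h_1,h_2$ be correct on both examples, with $h_1(0)=+1$ and $h_2(0)=-1$. Then $m_{h_1}(1)=m_{h_2}(-1)=2$, so for $c>1/2$ both margin regions contain $0$. Either value of $f(0)$ makes one of the two regrets at least $1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

By Bertrand's postulate, choose a prime $q$ with $1/(16\eps)\le q\le1/(8\eps)$. We may make $q$ as large as needed by taking $\eps_0$ small. Put
\[
k=\lfloor d/2\rfloor,\qquad s=\lfloor\log_2q\rfloor,\qquad M=ksq,\qquad \tilde\beta=\max(\beta,2/q).
\]

\paragraph{The class.} The index set $[k]\times[s]\times\mathbb F_q$ has $M$ elements, split into $k$ \emph{blocks} by the first coordinate. Regard $[s]$ as a subset of $\mathbb F_q$. A \emph{line} in block $j$ is a set $\{(j,t,\phi(t)):t\in[s]\}$, where $\phi$ is one of the $q^2$ affine functions on $\mathbb F_q$. Every index lies on $q$ lines, and two distinct lines share at most one index. A \emph{planted set} $\Lambda$ is a union of $k$ lines, one from each block. It has size $ks=M/q$.

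Place points $a_u\in\mathbb R$, one for each index $u$, at consecutive multiples of $2+1/c$. Put $b_u=a_u+1$, and let $\X$ consist of these $2M$ points. Let $h_\Lambda$ equal $-1$ exactly on $\{b_u:u\notin\Lambda\}$, and let $\HH$ consist of all $h_\Lambda$.

A shattered set contains no $a_u$. It cannot contain three points $b_u$ from one block, because a line through all three and a line through exactly two would be distinct lines sharing two indices. So the VC dimension is at most $2k\le d$. For $u\in\Lambda$ we have $m_{h_\Lambda}(a_u)\ge1+1/c$, and hence
\begin{equation}\label{eq:gadget}
b_u\in U_{a_u}^{h_\Lambda,c}\qquad\text{for all }u\in\Lambda .
\end{equation}

\paragraph{The distributions.} Let $p=1/(\tilde\beta qM)$ and $\xi=2p\tilde\beta/(1+\tilde\beta)$. Note that $\xi\le p(1+\tilde\beta)/2$. Define
\[
\D_\Lambda(b_u,+1)=\frac{p(1-\tilde\beta)}2,\qquad
\D_\Lambda(b_u,-1)=\frac{p(1+\tilde\beta)}2-\xi\,1_{u\in\Lambda}.
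\]
These masses sum to at most $pM\le1/2$, and their sum does not depend on $\Lambda$. Spread the remaining mass uniformly over the examples $(a_u,+1)$.

For $u\notin\Lambda$ we have $2\eta(b_u)-1=-\tilde\beta$. For $u\in\Lambda$, the mass of $(b_u,-1)$ is $p(1-\tilde\beta)^2/(2(1+\tilde\beta))$. So $2\eta(b_u)-1=\tilde\beta$ if $\tilde\beta<1$, and $b_u$ has mass zero if $\tilde\beta=1$. Thus $\D_\Lambda$ has noise gap $\beta$, and $h_\Lambda$ is Bayes optimal for it.

\paragraph{The regret.} Choose the $k$ lines independently and uniformly, and draw $S\sim\D_\Lambda^n$. For any learner, let $P=\{u:f_S(b_u)=+1\}$. If $u\in\Lambda\setminus P$, then $a_u$ is in the failure set by \eqref{eq:gadget}, and it has $\nu$-measure at least $1/(2M)$. If $u\in P\setminus\Lambda$, then $b_u$ is in the failure set, and it has $\nu$-measure $p\tilde\beta=1/(qM)$. With $\alpha=\E|\Lambda\cap P|/(ks)$ and $\pi=\E|P|/M$, this gives
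\begin{equation}\label{eq:regretlb}
\E\,R_c(f_S,h_\Lambda)\ \ge\ \frac1q\left(\frac{1-\alpha}2+\pi-\frac1q\right).
\end{equation}
The next lemma says that $P$ cannot contain much of the planted set unless it contains a constant fraction of all indices.

\begin{lem}\label{lem:hidden}
Let $\zeta=\frac12\sqrt{(s+1)/q}$. If $n\le\frac{\ln2}{16}\,ksq^2/\tilde\beta$, then $\alpha^2\le3(\pi+\zeta)$.
\end{lem}

\begin{proof}
Fix a block. Condition on the lines in the other blocks and on the learner's randomness. Write $\D_\ell$ for the distribution when the remaining line is $\ell$, and let $\bar\D$ be its average over $\ell$. The two differ only at the examples $(b_u,-1)$ with $u$ in this block. There $\D_\ell-\bar\D=-\xi(1_{u\in\ell}-1/q)$, and $\bar\D$ has mass
\[
\bar p=p(1+\tilde\beta)/2-\xi/q\ge p/4 .
\]
The assumption on $n$ gives $n\xi^2/\bar p\le16np\tilde\beta^2\le\ln2$. Let $L_\ell$ be the density of $\D_\ell^n$ with respect to $\bar\D^n$. Since $\sum_u(1_{u\in\ell}-1/q)(1_{u\in\ell'}-1/q)=|\ell\cap\ell'|-s/q$, where $u$ ranges over the block,
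\[
\E_{\bar\D^n}[L_\ell L_{\ell'}]=\Big(1+\frac{\xi^2}{\bar p}\Big(|\ell\cap\ell'|-\frac sq\Big)\Big)^n\le2^{|\ell\cap\ell'|}.
\]

Let $L$ be the average of $L_\ell$ over all lines; it is the density of the law of $S$. Two independent uniform lines are equal with probability $q^{-2}$, and they meet with probability at most $s/q$. As $2^s\le q$,
\[
\E_{\bar\D^n}L^2\le1+\frac sq+\frac{2^s}{q^2}\le1+\frac{s+1}q .
\]
So the law of $S$ is within total variation distance $\frac12\E_{\bar\D^n}|L-1|\le\zeta$ of $\bar\D^n$.

Now fix $u$ in the block, and let $L^u$ be the average of $L_\ell$ over the $q$ lines through $u$. It is the density of the law of $S$ given $u\in\Lambda$. Distinct lines through $u$ meet only at $u$, so $\E_{\bar\D^n}(L^u)^2\le2+2^s/q\le3$. By Cauchy--Schwarz,
\[
\Pr[u\in P\mid u\in\Lambda]^2\le3\,\bar\D^n\{S:u\in P\}\le3\big(\Pr[u\in P]+\zeta\big).
\]
The variables we conditioned on are independent of the event $u\in\Lambda$. By Jensen's inequality, the inequality between the outer terms therefore also holds without the conditioning. Finally, $\alpha$ is the average of $\Pr[u\in P\mid u\in\Lambda]$ over all $M$ indices, and $\pi$ is the average of $\Pr[u\in P]$. A second use of Jensen's inequality proves the lemma.
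\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For every real $\alpha$ we have $(1-\alpha)/2+\alpha^2/3\ge5/16$. Take $\eps_0$ small enough that $\zeta+1/q\le1/16$. For $n$ as in Lemma \ref{lem:hidden}, inequality \eqref{eq:regretlb} gives
\[
\E\,R_c(f_S,h_\Lambda)\ge\frac1q\Big(\frac5{16}-\zeta-\frac1q\Big)\ge\frac1{4q}\ge2\eps .
\]
The same bound then holds for some fixed $\Lambda$. The theorem follows because $k\ge d/3$, $s=\Omega(\log(1/\eps))$, $q\ge1/(16\eps)$ and $\tilde\beta\le32\max(\beta,\eps)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lottery}}

Fix $x_1,\dots,x_k$, and let $K_{h,i}=\{h'\in\G:h'\text{ covers }h\text{ at }x_i\}$. This set is closed, since it is defined by prescribing values of $h'$. We first find a probability measure $\Pi$ on $\G$ such that
\begin{equation}\label{eq:game}
\sum_{i\in I}\big(\lambda-\Pi(K_{h,i})\big)\le\lambda^2k\qquad\text{for all }h\in\G\text{ and }I\subseteq[k].
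\end{equation}

\paragraph{Finitely many hypotheses.} Let $\G_0\subseteq\G$ be finite and nonempty. Consider the finite zero-sum game in which we choose $h'\in\G_0$, the opponent chooses $h\in\G_0$ and $I\subseteq[k]$, and we pay $\sum_{i\in I}(\lambda-1_{h'\in K_{h,i}})$.

Let the opponent draw $(h,I)$ from any mixed strategy. We respond by drawing an independent copy $(h',I')$ and playing $h'$. Fix $i$, and let $a_\pm=\Pr[i\in I,\ h(x_i)=\pm1]$ and $a=a_++a_-$. The event
\[
\{i\in I\cap I',\ h(x_i)=h'(x_i)\}
\]
has probability $a_+^2+a_-^2\ge a^2/2$. It is invariant under exchanging the two copies, and on it at least one of $h,h'$ covers the other at $x_i$. Hence $\Pr[i\in I,\ h'\in K_{h,i}]\ge a^2/4$. Index $i$ therefore contributes at most $\lambda a-a^2/4\le\lambda^2$ to our expected payment. By the minimax theorem, some distribution on $\G_0$ satisfies \eqref{eq:game} for all $h\in\G_0$ and all $I$.

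\paragraph{All hypotheses.} The Radon probability measures on the compact Hausdorff space $\G$ form a weak$^*$ compact set. For closed $K$, the map $\Pi\mapsto\Pi(K)$ is upper semicontinuous. So each constraint in \eqref{eq:game} defines a closed set of measures. We have shown that any finitely many of these sets intersect, so all of them do.

\paragraph{Finite support.} Let $\Pi$ satisfy \eqref{eq:game}. For $i\in[k]$ and $y=\pm1$, define $\psi_{i,y}(h')=m_{h'}(x_i)$ if $h'(x_i)=y$, and $\psi_{i,y}(h')=-1$ otherwise. The sets $\{\psi_{i,y}\ge r\}$, for $r\in[0,\infty]$, are closed, and every $K_{h,i}$ is one of them. Apply the Glivenko--Cantelli theorem to these $2k$ extended real random variables. It gives a finite sample from $\Pi$ whose empirical distribution $\Pi'$ satisfies $|\Pi'(K_{h,i})-\Pi(K_{h,i})|\le\lambda^2$ for all $h$ and $i$. Thus $\Pi'$ satisfies \eqref{eq:game} with $2\lambda^2k$ on the right. Taking $I$ to be the set of indices whose terms are positive shows that $\Pi'$ is $\lambda$-stable. \qed

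\subsection{Proof of Theorem \ref{thm:agg}}

Fix $h\in\G$. Given $S$, call a point $x$ \textbf{unsupported} if $x\notin C_{h(x)}$. Call it \textbf{exposed} if $B(x,m_h(x))$ meets $C_{-h(x)}$. We show that every failure is of one of these two kinds, and then bound each kind.

\begin{lem}\label{lem:geometry}
Every point of $F_{1/2}(f_S,h)$ is unsupported or exposed.
\end{lem}

\begin{proof}
Suppose $x$ is neither, and write $y=h(x)$ and $m=m_h(x)$. Then $x\in C_y$, so $f_S(x)=y$. Let $\rho(x,z)<m/2$. Every point of $C_{-y}$ is at distance at least $m$ from $x$; if $m=\infty$, this means that $C_{-y}$ is empty. Hence $z\notin C_{-y}$, and
\[
\rho(z,C_y)\le\rho(z,x)<m/2\le\rho(z,C_{-y}).
\]
It follows that $f_S(z)=y$.
\end{proof}

\begin{lem}\label{lem:unsupported}
For every $S$, the unsupported points have $\omega$-measure at most $\theta^{-1}\sup_{h'\in\G}\omega\{h'\ne h\}$.
\end{lem}

\begin{proof}
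The function $x\mapsto p_S(-h(x)\mid x)$ is a finite convex combination of indicators of sets $\{h'\ne h\}$ with $h'\in\G$. It is at least $\theta$ at every unsupported point. Apply Markov's inequality.
\end{proof}

The bound on exposed points is the central step. It holds for every sequence of points.

\begin{lem}\label{lem:loo}
Let $x_1,\dots,x_N\in\X$ with $N\ge d$, and let $S^{-i}$ be this sequence with $x_i$ deleted. Let $I$ be the set of indices $i$ for which $x_i$ is exposed with respect to $S^{-i}$. Then
\[
|I|\le24\,\theta N+\frac{2d}\theta\ln\frac{eN}d .
\]
\end{lem}

\begin{proof}
Write $y_i=h(x_i)$. For each $i\in I$, fix a witness $w_i\in B(x_i,m_h(x_i))$ with $p_{S^{-i}}(y_i\mid w_i)<\theta$. The set $I$ and the witnesses stay fixed from now on. For $h'\in\G$ and $i\in I$, let $v_i(h')=1_{h'(w_i)=y_i}$. By Sauer's lemma, the set $\mathcal V=\{v(h'):h'\in\G\}\subseteq\{0,1\}^I$ has at most $(eN/d)^d$ elements.

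Draw a uniformly random subset $T\subseteq[N]$, and then draw $h'$ from the lottery $\Pi_T$ chosen for $(x_i)_{i\in T}$. Put
\[
Z_{\rm in}=\sum_{i\in I\cap T}v_i(h'),\qquad Z_{\rm out}=\sum_{i\in I\setminus T}v_i(h').
\]

Given $i\notin T$, the set $T$ is a uniformly random subset of $[N]\setminus\{i\}$. So $\Pr[v_i(h')=1\mid i\notin T]=p_{S^{-i}}(y_i\mid w_i)<\theta$, and
\begin{equation}\label{eq:out}
\E Z_{\rm out}\le\theta|I|/2 .
\end{equation}

If $h'$ covers $h$ at $x_i$, then $v_i(h')=1$. Since $\Pi_T$ is $6\theta$-stable, $\E[Z_{\rm in}\mid T]\ge6\theta|I\cap T|-72\theta^2|T|$. Therefore
\begin{equation}\label{eq:in}
\E Z_{\rm in}\ge3\theta|I|-36\theta^2N .
\end{equation}

Finally, for fixed $v\in\mathcal V$ let $Y_v=\sum_{i\in I\cap T}v_i-3\sum_{i\in I\setminus T}v_i$. The events $i\in T$ are independent, so
\[
\E\,e^{Y_v/2}=\Big(\frac{e^{1/2}+e^{-3/2}}2\Big)^{\sum_iv_i}\le1 .
\]
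By Jensen's inequality,
\begin{equation}\label{eq:max}
\E[Z_{\rm in}-3Z_{\rm out}]\le\E\max_{v\in\mathcal V}Y_v\le2\ln\sum_{v\in\mathcal V}\E\,e^{Y_v/2}\le2d\ln\frac{eN}d .
\end{equation}
Combining \eqref{eq:out}, \eqref{eq:in} and \eqref{eq:max} gives $\frac32\theta|I|\le36\theta^2N+2d\ln(eN/d)$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:agg}]
Apply Lemma \ref{lem:loo} to $N=n+1$ independent draws from $\mu$. Each pair $(S^{-i},x_i)$ has law $\mu^n\times\mu$, and $t\mapsto\ln(et)/t$ is decreasing for $t\ge1$. Hence
\[
\E_{S\sim\mu^n}\,\mu\{x:x\text{ is exposed}\}=\frac{\E|I|}{n+1}\le24\,\theta+\frac{2d}{\theta n}\ln\frac{en}d .
\]
Since $\omega\le\mu$, the theorem follows from Lemmas \ref{lem:geometry} and \ref{lem:unsupported}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:candidates}}

Fix $\D$ and a hypothesis $h\in\HH$ with $\nu\{h\ne g\}\le\eps^2$. The procedure below depends on neither. Let $\delta=\eps^2$. For a sample of size $n$ and a set $W\subseteq\X$, write
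\[
\err_W(h')=\frac1n\big|\{i:x_i\in W,\ h'(x_i)\ne y_i\}\big|.
\]
To \emph{refine} a class $\G$ on $W$ with tolerance $\tau$ is to draw a fresh sample and keep those $h'\in\G$ for which $\err_W(h')\le\min_\G\err_W+\tau$. The empirical error depends on finitely many values of $h'$, so refining a nonempty closed class gives a nonempty closed class.

\begin{lem}\label{lem:compare}
Fix $W$ and $n\ge d$. Let $\gamma=\big(d\ln(2en/d)+\ln(16/\delta)\big)/n$ and $\Delta(h')=W\cap\{h'\ne h\}$. With probability at least $1-\delta$, every $h'\in\HH$ satisfies
\[
\err_W(h')-\err_W(h)\ \ge\ \nu(\Delta(h'))-2\eps^2-4\sqrt{\gamma\,\mu(\Delta(h'))}-8\gamma .
\]
\end{lem}

\begin{proof}
Let $E^\pm_{h'}=\{(x,y):x\in\Delta(h'),\ y=\pm h(x)\}$. The left side is the empirical mass of $E^+_{h'}$ minus that of $E^-_{h'}$. The true masses are at most $\mu(\Delta(h'))$, and their difference is
\[
\int_{\Delta(h')}h\,(2\eta-1)\,d\mu=\nu(\Delta(h'))-2\nu\big(\Delta(h')\cap\{h\ne g\}\big)\ge\nu(\Delta(h'))-2\eps^2 .
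\]
The family of all sets $E^\pm_{h'}$ has at most $2(2en/d)^d$ traces on $2n$ points. Apply Lemma \ref{lem:vc} to it.
\end{proof}

\paragraph{The case $\beta\ge\eps$.} Let $W=\X$, and obtain $\G$ by refining $\HH$ with tolerance $3\eps^2$. A sample of size $O(d\log(1/\eps)/(\beta\eps^2))$ ensures $\gamma\le\beta\eps^2/16$. For every set $\Delta$ we have $\mu(\Delta)\le\nu(\Delta)/\beta$, and so $4\sqrt{\gamma\mu(\Delta)}\le\nu(\Delta)/2+8\gamma/\beta$. On the event of Lemma \ref{lem:compare}, every $h'\in\HH$ therefore satisfies
\[
\err_W(h')-\err_W(h)\ge\nu\{h'\ne h\}/2-3\eps^2 .
\]
This shows that $h\in\G$. For $h'\in\G$ the left side is at most $3\eps^2$, so $\nu\{h'\ne h\}\le12\eps^2$.

\paragraph{The case $\beta<\eps$.} Here we do not use the noise gap. Let $t_j=2^{-j}$, and let $J$ be the integer with $\eps\le t_J<2\eps$. For $0\le j\le J$ put
\[
\eps_j=\eps\,2^{-(J-j)/4},\qquad \tau_j=t_j\eps_j .
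\]
Then $\tau_j\ge\eps^2$ for all $j$, and $\tau_J<2\eps^2$. Start from $\G_0=\HH$ and $W_0=\X$. Round $j=0,\dots,J$ has two steps.
\begin{enumerate}
\item Refine $\G_j$ on $W_j$ with tolerance $3\tau_j$ to obtain $\G_{j+1}$. Use a sample large enough that $\gamma\le t_j\eps_j^2/64$.
\item If $j<J$, draw a fresh sample of a size $n'_j$ specified below, and set $W'=W_j$. While some pair $h',h''\in\G_{j+1}$ gives $W'\cap\{h'\ne h''\}$ empirical mass greater than $t_j/8$, remove $\{h'\ne h''\}$ from $W'$. Let $W_{j+1}$ be the final set.
\end{enumerate}
The output is $\G=\G_{J+1}$ and $W=W_J$. The pieces removed in step 2 are disjoint, so that step makes at most $K_j=8/t_j$ removals.

We show by induction that, outside a failure event of probability $\delta$ for each step,
\begin{equation}\label{eq:invariant}
h\in\G_j\qquad\text{and}\qquad\mu\big(W_j\cap\{h'\ne h''\}\big)\le t_j\quad\text{for all }h',h''\in\G_j .
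\end{equation}
This is trivial for $j=0$. In analyzing each step we condition on all earlier samples.

\emph{Step 1.} We have $4\sqrt{\gamma t_j}+8\gamma\le\tau_j$ and $2\eps^2\le2\tau_j$. By \eqref{eq:invariant} and Lemma \ref{lem:compare}, with probability at least $1-\delta$ every $h'\in\G_j$ satisfies
\[
\err_{W_j}(h')-\err_{W_j}(h)\ge\nu\big(W_j\cap\{h'\ne h\}\big)-3\tau_j .
\]
Hence $h\in\G_{j+1}$, and
\begin{equation}\label{eq:radius}
\nu\big(W_j\cap\{h'\ne h\}\big)\le6\tau_j\qquad\text{for all }h'\in\G_{j+1}.
\end{equation}

\emph{Step 2.} By \eqref{eq:radius}, each removed piece has $\nu$-measure at most $12\tau_j$. Thus
\begin{equation}\label{eq:cost}
\nu(W_j\setminus W_{j+1})\le12\tau_jK_j=96\,\eps_j .
\end{equation}
Every set $W_{j+1}\cap\{h'\ne h''\}$ has the form
\[
W_j\cap\{h'\ne h''\}\cap\bigcap_{l=1}^{K_j}\{h_l=h_l'\}
\]
for some $2K_j+2$ members of $\HH$, with $h_l=h_l'$ for unused $l$. The family of all such sets does not depend on the fresh sample. It has at most $(2en_j'/d)^{(2K_j+2)d}$ traces on $2n_j'$ points. Choose $n_j'=O(d\,t_j^{-2}\log(1/\eps))$ so that the quantity $\gamma$ of Lemma \ref{lem:vc} for this family is at most $t_j/48$. When the removals stop, the sets $W_{j+1}\cap\{h'\ne h''\}$ with $h',h''\in\G_{j+1}$ have empirical mass at most $t_j/8$. With probability at least $1-\delta$, they all have $\mu$-measure at most $2(t_j/8)+12(t_j/48)=t_{j+1}$. This proves \eqref{eq:invariant} for $j+1$.

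The total failure probability is at most $(2J+1)\eps^2\le2\eps$. Outside the failure events, $h\in\G$, and \eqref{eq:radius} with $j=J$ gives the bound $12\eps^2$. By \eqref{eq:cost},
\[
\nu(\X\setminus W)\le96\sum_{j<J}\eps_j\le\frac{96\,\eps}{1-2^{-1/4}}\le604\,\eps .
\]
It remains to count examples. Since $t_j\eps_j^2\ge\eps^32^{(J-j)/2}$, step 1 of round $j$ uses $O\big(d\log(1/\eps)\,\eps^{-3}\,2^{-(J-j)/2}\big)$ of them. These sum to $O(d\log(1/\eps)/\eps^3)$. The sizes $n_j'$ sum to $O(d\log(1/\eps)/\eps^2)$. \qed

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:main}}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Obtain $\G$ and $W$ from Lemma \ref{lem:candidates}. Draw $n=O(d\log(1/\eps)/\eps^2)$ fresh points, with $n\ge d$ and $(d/n)\ln(en/d)\le\eps^2$. Output the lottery classifier for $\G$ with $\theta=\eps$.

Condition on $\G$ and $W$. If the conclusions of Lemma \ref{lem:candidates} hold, apply Theorem \ref{thm:agg} with $\omega(E)=\nu(E\cap W)$. The expected regret is then at most
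\[
\nu(\X\setminus W)+24\eps+\frac{12\eps^2+2\eps^2}\eps\le642\,\eps .
\]
Those conclusions fail with probability at most $2\eps$, and the regret never exceeds $1$. Hence $\E R_{1/2}(f_S,h)\le644\,\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $R_c\le R_{1/2}$ for $c\le1/2$. So Theorem \ref{thm:upper}, with $\eps$ rescaled by a constant, gives the upper bound and the learnability of every VC class. Theorem \ref{thm:lower} gives the lower bound. When the labels are given by $h\in\HH$, the regret $R_c(f,h)$ is at least the ordinary error of $f$. A margin learnable class is therefore PAC learnable, and so has finite VC dimension.
\end{proof}

\paragraph{High probability.} Run a learner with expected regret at most $\eps$ independently $k=O(\log(1/\delta))$ times. Call a run good if its regret is at most $10\eps$. By the inequalities of Markov and Hoeffding, at least $3k/4$ runs are good with probability $1-\delta$. If the majority vote fails at $x$, then at least $k/2$ runs fail at $x$, and at least $k/4$ of these are good. The regret of the vote is therefore at most $40\eps$.

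\paragraph{The tolerance $\eps^2$.} Take $k\ge2$ pairs $(a_u,b_u)$, placed as in the proof of Theorem \ref{thm:lower}. Give each example $(b_u,-1)$ mass $1/k^2$, and spread the remaining mass uniformly over the examples $(a_u,+1)$. Let $h_u$ equal $-1$ exactly on $\{b_v:v\ne u\}$. These classifiers form a class of VC dimension $1$, and each has excess risk $1/k^2$. If $f(b_u)=-1$ for some $u$, then $R_c(f,h_u)\ge1/(2k)$. Otherwise $R_c(f,h_1)\ge(k-1)/k^2\ge1/(2k)$.

For a random $f$, either $\Pr[f(b_u)=-1]\ge1/2$ for some $u$, or $\Pr[f(b_u)=+1]\ge1/2$ for all $u$. The same two cases then give expected regret at least $1/(4k)$. So even for a known distribution, competing with all hypotheses of excess risk $\tau$ can force regret $\Omega(\sqrt\tau)$.

\subsection{Proofs of Corollary \ref{cor:kappa} and Theorem \ref{thm:third}}

\begin{proof}[Proof of Corollary \ref{cor:kappa}]
For $\kappa\le1/3$, the inclusions \eqref{eq:sandwich} give $R_{\kappa/(1+\kappa)}\le R'_\kappa\le R_{1/2}$. The constants in Theorem \ref{thm:main} do not depend on $c$, so the first claim follows.

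Let $\HH_{\mathcal C}$ consist of the classifiers whose positive set or negative set belongs to $\mathcal C$. It is a union of two classes of VC dimension at most $d$, so its VC dimension is at most $2d+1$. It contains the Bayes optimal classifiers $h^+$ and $h^-$. Since $\nu(\mu^{1/2})=0$, the measure in the second claim is at most $R'_\kappa(f_S,h^+)+R'_\kappa(f_S,h^-)$. Apply the first claim with $\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:third}]
Let $\X$ consist of points $a_i$, $b_j$ and $z_{ij}$, for integers $i,j\ge1$. Join each $z_{ij}$ to $a_i$ and to $b_j$ by edges of length $1$, and use the shortest path metric. Then
\[
\rho(z_{ij},a_{i'})=\rho(z_{ij},b_{j'})=3\qquad\text{for }i'\ne i\text{ and }j'\ne j .
\]
Let $\mathcal C$ consist of the sets $\{a_1,\dots,a_M\}$ and $\{b_1,\dots,b_M\}$, for all $M$, each with at most one element removed. No member contains both an $a_i$ and a $b_j$. Among three points of one type, no member contains only the point of largest index. So $\mathcal C$ has VC dimension $2$, and $\HH=\HH_{\mathcal C}$ has VC dimension at most $5$.

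Given $n$, take $M\ge\max(2,10n)$. Let $\D_0$ be uniform on the $2M$ examples $(a_i,+1)$ and $(b_j,-1)$ with $i,j\le M$. We define $2M$ learning problems, each by deleting one example from $\D_0$ and renormalizing.

If $b_j$ is deleted, the target is $h^+$, which equals $-1$ exactly on the remaining points $b_{j'}$ with $j'\le M$. Since $1<3\kappa$, we have $z_{ij}\in V_{a_i}^{h^+,\kappa}=V_{a_i}^\kappa$ for every $i\le M$. The regret of $f$ is therefore at least
\[
\frac1{2M}\,\big|\{i\le M:f(z_{ij})=-1\}\big| .
\]
If $a_i$ is deleted, the target is $h^-$, and by symmetry the regret is at least
\[
\frac1{2M}\,\big|\{j\le M:f(z_{ij})=+1\}\big| .
\]
For any $f$, each of the $M^2$ points $z_{ij}$ with $i,j\le M$ is counted in exactly one of these $2M$ quantities. Their average is thus $1/4$. So when the learner is run on $S\sim\D_0^n$, one of the quantities has expectation at least $1/4$. The law of the sample in the corresponding problem is within total variation distance $n/(2M)\le1/20$ of $\D_0^n$. The expected regret on that problem is therefore at least $1/5$.
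\end{proof}

\section{A Useful Technical Lemma}

We use the relative deviation bounds of Vapnik and Chervonenkis in the following form.

\begin{lem}\label{lem:vc}
Let $P_n$ be the empirical distribution of $n$ independent draws from $P$. Let $\mathcal A$ be a family of sets with at most $\Gamma$ traces on any $2n$ points, and put $\gamma=(\ln\Gamma+\ln(8/\delta))/n$. With probability at least $1-\delta$, every $E\in\mathcal A$ satisfies
\[
|P_n(E)-P(E)|\le2\sqrt{\gamma P(E)}+4\gamma\qquad\text{and}\qquad P(E)\le2P_n(E)+12\gamma .
\]
\end{lem}

\begin{proof}
By \cite[Theorem 5.1]{BBL05}, each of the inequalities
\[
P(E)-P_n(E)\le2\sqrt{\gamma P(E)},\qquad P_n(E)-P(E)\le2\sqrt{\gamma P_n(E)}
\]
holds for all $E\in\mathcal A$ with probability at least $1-\delta/2$. For nonnegative numbers, $a\le b+t\sqrt a$ implies $a\le b+t\sqrt b+t^2$. This gives the first claim. The second follows from the first, since $2\sqrt{\gamma P(E)}\le P(E)/2+2\gamma$.
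\end{proof}

\end{document}
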